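\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\bf\LARGE Asymptotically sharp dual Loomis-Whitney inequalities for surface area via Fisher information}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how small the surface area of a set in $\R^n$ can be when the sizes of its slices are known. In the first part, we prove that a log-concave random vector $X$ whose density has total variation $\lambda$ satisfies the Fisher information bound $I(X+\sqrt t Z)\le \lambda^2+1/t$, where $Z$ is standard Gaussian. For the uniform distribution on a convex body, $\lambda$ is the ratio of surface area to volume. Neither coefficient can be lowered uniformly in $n$. We deduce that among log-concave densities with given coordinate marginals, the product has the least total variation up to an absolute constant. In the second part, we drop convexity and let $n\to\infty$. Assuming that the volume has a given exponential rate and that the average slice profile converges with bounded second moments, we find an exact single-letter formula for the least limiting value of $\lambda/\sqrt n$. The formula identifies the profiles for which the surface area bound of Hao and Jog is asymptotically attained.
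\end{abstract}

\section{Introduction}

A basic task in geometric tomography \cite{Gar} is to estimate the size of a set from lower dimensional measurements. The Loomis-Whitney inequality \cite{LW} bounds volume from above by coordinate projections, and Meyer's dual inequality \cite{Mey} bounds the volume of a convex body from below by coordinate slices. Both have many extensions, which are surveyed in Giannopoulos et al.\ \cite{GKZ}.

Less is known for surface area. Let $X$ be uniform on $K\subseteq\R^n$, and write
\[
\lambda(K)=\frac{V_{n-1}(\partial K)}{V_n(K)},\qquad f_i(x)=\frac{V_{n-1}(K\cap(e_i^\perp+xe_i))}{V_n(K)} .
\]
The slice profile $f_i$ is the density of $X_i$. For convex bodies, an inequality of Betke and McMullen \cite{BM} (see also Campi et al.\ \cite{CGG}) implies
\begin{equation}\label{eq:bm}
\lambda(K)^2\ge 4\sum_{i=1}^n\|f_i\|_\infty^2 .
\end{equation}
Hao and Jog \cite{HJ} introduced an $L_1$-Fisher information, which on the line is the total variation $\TV$ of the density. From its superadditivity they obtained
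\begin{equation}\label{eq:hj}
\lambda(K)\ge\frac1{\sqrt n}\sum_{i=1}^n\TV(f_i).
\end{equation}
They worked with polyconvex sets, and the same argument covers all sets of finite perimeter. They asked for the equality cases of this superadditivity, in order to understand when such bounds estimate the surface area well.

Both inequalities are equalities for the regular crosspolytope, but both lose a factor $\sqrt n$ for the cube. The classical Fisher information behaves better. Carlen's inequality $I(X)\ge\sum_iI(X_i)$ \cite{Car} is optimal for \emph{every} choice of marginals, and Fisher information has long been viewed as an analog of surface area \cite{CC,DCT}. As noted in \cite{HJ}, the obstacle to using it is that $I(X)=\infty$ for a uniform distribution.

In this paper we remove that obstacle, and use the classical Fisher information to find the best bounds that the slices allow, in the senses described below. We make three contributions.
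\begin{itemize}
\item \emph{Surface area bounds Fisher information:} Theorem \ref{thm:main} shows that
\[
I(X+\sqrt tZ)\le\lambda(K)^2+\frac1t
\]
for every convex body $K$ and every $t>0$. High dimensional balls show that neither coefficient can be lowered. The theorem covers all log-concave densities. It also has a version for all densities of bounded variation, in which we condition on one real random variable.

\item \emph{Convex bodies, in every dimension:} Theorem \ref{thm:product} gives $\lambda(K)\ge c\,\TV(f_1\otimes\dots\otimes f_n)$ with an absolute constant $c>0$. Up to this constant it contains \eqref{eq:bm} and the convex case of \eqref{eq:hj}, and it has the right order for the cube. It holds for all log-concave densities, and in that class it is optimal up to the constant for every choice of marginals.

\item \emph{General sets, in high dimensions:} Suppose that $V_n(K_n)=e^{n\eta+o(n)}$, and that the average slice profile of $K_n$ converges weakly to $f$ with bounded second moments. Theorem \ref{thm:letter} shows that the least possible limit of $\lambda(K_n)/\sqrt n$ is a quantity $\Psi(f,\eta)$ defined through one-dimensional entropies and Fisher informations. The limit $\TV(f)$ allowed by \eqref{eq:hj}, when finite, is attained exactly when $|f'|/f$ is constant and $\eta=h(f)$.
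\end{itemize}

Several of our tools are borrowed. Ledoux \cite{Led} used the heat flow to compare $L_1$ and $L_2$ quantities in his proof of Buser's inequality. The two estimates in Lemma \ref{lem:gauss} come from the work of Bakry and Ledoux \cite{BaL}, and De Ponti and Mondino \cite{DM} used the first of them to sharpen Buser's inequality. Our proof of Theorem \ref{thm:main} adds an auxiliary variable whose mean is controlled by surface area and whose second moment controls Fisher information. The work closest to Theorem \ref{thm:letter} is that of Yu \cite{Yu1,Yu2}, who obtained single-letter formulas for isoperimetry in product probability spaces using conditionally typical sets. In those problems the measure of the set is prescribed and its slices are free. The random mixtures in our construction go back to Wyner \cite{Wyn}.

Section \ref{sec:fisher} proves the comparison with Fisher information. Section \ref{sec:convex} treats convex bodies, Section \ref{sec:general} treats general sets, and Section \ref{sec:end} lists open problems.

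\paragraph{Notation:} For an integrable function $F$ on $\R^n$, $\TV(F)=\int|\nabla F|$ is the total mass of its distributional gradient in the Euclidean norm. Surface area means perimeter, $V_{n-1}(\partial K)=\TV(1_K)$, and sets $K$ have finite positive volume. The functional $\TV$ is convex, is lower semicontinuous in $L_1$, and satisfies the coarea formula \cite{Mag}. We write $h(F)=-\int F\log F$ and $I(F)=\int|\nabla F|^2/F$, with $I(F)=\infty$ unless $\sqrt F\in W^{1,2}$. We use the same symbols for a random vector, its law and its density. By Cauchy-Schwarz, $\TV(F)\le\sqrt{I(F)}$. The density of $N(0,t\,\mathrm{Id})$ is $\gamma_t$, and $X_t=X+\sqrt tZ$ with $Z\sim\gamma_1$ independent of $X$. The standard normal density and distribution function on $\R$ are $\varphi$ and $\Phi$.

\section{Fisher information bounds}\label{sec:fisher}

\subsection{Background on Gaussian inequalities}

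Let $\gamma$ be the standard Gaussian measure on $\R^n$. We use three classical results.
\begin{enumerate}
\item[(G1)] (Gaussian isoperimetry \cite{Bor,ST}.) If $A$ has finite perimeter, the integral of $\gamma_1$ against the perimeter measure of $A$ is at least $\varphi(\Phi^{-1}(\gamma(A)))$.
\item[(G2)] (Ehrhard \cite{Ehr}.) For convex sets $A,B$ of positive volume and $0<\theta<1$,
\[
\Phi^{-1}(\gamma(\theta A+(1-\theta)B))\ge\theta\,\Phi^{-1}(\gamma(A))+(1-\theta)\,\Phi^{-1}(\gamma(B)).
\]
\item[(G3)] (Pr\'ekopa; Brascamp and Lieb \cite{BL}.) Marginals of log-concave functions are log-concave. A probability density $\varphi v$ on $\R$ with $v$ log-concave has variance at most $1$.
\end{enumerate}
The next lemma is known \cite{BaL}, and we recall its short proof.

\begin{lemma}\label{lem:gauss}
Let $0<V_n(A)<\infty$ and $u=\Phi^{-1}(1_A*\gamma_t)$. Then
\[
|\nabla u|\le\frac1{\sqrt t}\qquad\text{and}\qquad\int_{\R^n}\varphi(u)\,dx\le\sqrt t\,V_{n-1}(\partial A).
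\]
\end{lemma}
\begin{proof}
For a unit vector $e$ we have $\sqrt t\,\varphi(u(x))\,\partial_eu(x)=\E[1_A(x+\sqrt tZ)\,Z\cdot e]$. Among events of probability $\Phi(u(x))$, the integral of $Z\cdot e$ is largest on $\{Z\cdot e>-u(x)\}$, where it equals $\varphi(u(x))$. This gives the first bound. Applying (G1) to $(A-x)/\sqrt t$ gives $\varphi(u(x))\le\sqrt t\,(|\nabla1_A|*\gamma_t)(x)$, and integrating in $x$ gives the second.
\end{proof}

\subsection{Fisher information bounds using surface area}

\begin{theorem}\label{thm:main}
Let $X$ have a density $F$ on $\R^n$ with $\lambda=\TV(F)<\infty$, and let $t>0$.
\begin{enumerate}
\item[(a)] If $F$ is log-concave, then
\begin{equation}\label{eq:main}
I(X_t)\le\lambda^2+\frac1t .
\end{equation}
\item[(b)] For general $F$, there is a pair $(Y,W)$, with $Y$ distributed as $X_t$ and $W$ real-valued, such that the conditional densities $p_w$ of $Y$ given $W=w$ satisfy
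\begin{equation}\label{eq:mainW}
\E\sqrt{I(p_W)}\le\lambda+\frac2{\sqrt t}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For $y\in\R$, let $K_y=\{F>e^{-y}\}$. The layer cake and coarea formulas read
\[
F=\int1_{K_y}e^{-y}dy,\qquad\lambda=\int V_{n-1}(\partial K_y)e^{-y}dy .
\]
Put $u(x,y)=\Phi^{-1}((1_{K_y}*\gamma_t)(x))$, which is $-\infty$ when $K_y$ is null. Let $(Y,L,S)$ have the density
\[
e^{-y}\varphi(s)\,1\{s<u(x,y)\},\qquad(x,y,s)\in\R^n\times\R\times\R .
\]
Integrating in $s$ and $y$ shows that $Y$ has density $F*\gamma_t$. The density of $S$ is $\varphi v$, where
\[
v(s)=\iint e^{-y}1\{s<u(x,y)\}\,dx\,dy .
\]
Since $v$ is nonincreasing, $v(0)\le2$, and so $\E S^+\le2\varphi(0)<1$. We may therefore use Fubini's theorem, and Lemma \ref{lem:gauss} gives
\begin{equation}\label{eq:mean}
m:=-\E S=\iint e^{-y}\varphi(u)\,dx\,dy\in[0,\sqrt t\lambda],\qquad\E|S|\le m+2 .
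\end{equation}

Now let $k(s)$ be either $\varphi(s)$ or $\varphi(s)\varphi(w-s)$ for a fixed $w$, and define
\[
q(x)=\iint e^{-y}k(s)1\{s<u(x,y)\}\,ds\,dy .
\]
By Lemma \ref{lem:gauss} and \eqref{eq:mean}, $e^{-y}k(u)\nabla_xu$ is integrable in $(x,y)$, so its integral in $y$ is the weak gradient of $q$. Hence
\[
\sqrt t\,|\nabla q(x)|\le\int e^{-y}k(u(x,y))\,dy=\iint e^{-y}k'(s)1\{s<u(x,y)\}\,ds\,dy .
\]
Integrating in $x$ shows that $\int k'v\ge0$. Applying Cauchy-Schwarz to the right hand side before integrating in $x$ gives
\begin{equation}\label{eq:key}
t\int_{\R^n}\frac{|\nabla q|^2}{q}\,dx\le\int_\R\Big(\frac{k'}{k}\Big)^2k\,v\,ds .
\end{equation}

(a) With $k=\varphi$, inequality \eqref{eq:key} says that $tI(X_t)\le\E S^2=m^2+\Var S$. Since $F$ is log-concave, the sets $K_y$ are convex and $K_{\theta y+(1-\theta)y'}\supseteq\theta K_y+(1-\theta)K_{y'}$. As $u(x,y)=\Phi^{-1}(\gamma((K_y-x)/\sqrt t))$, (G2) shows that $u$ is jointly concave. Thus $e^{-y}1\{s<u(x,y)\}$ is log-concave in $(x,y,s)$. By (G3), $v$ is log-concave and $\Var S\le1$. Together with \eqref{eq:mean}, this proves \eqref{eq:main}.

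(b) Let $W=S+N$, where $N$ is standard normal and independent of $(Y,L,S)$. For $k(s)=\varphi(s)\varphi(w-s)$, the functions $q$ and $kv$ are the same multiple of the conditional densities of $Y$ and $S$ given $W=w$. Also $k'/k=w-2s$. Put $T=W-2S=2N-W$. The two inequalities above become
\[
\E[T\mid W]\ge0,\qquad tI(p_W)\le\E[T^2\mid W].
\]
Therefore
\[
\sqrt{tI(p_W)}\le\E[T\mid W]+\sqrt{\Var(T\mid W)}=\E[T\mid W]+2\sqrt{\Var(N\mid W)} .
\]
Since $\E T=m$ and $\E\Var(N\mid W)\le1$, taking expectations proves \eqref{eq:mainW}.
\end{proof}

In Appendix \ref{app:ex} we show that balls with $\lambda(K)=\lambda$ satisfy $\liminf_{n\to\infty}I(X_t)\ge\lambda^2+1/(t+\lambda^{-2})$. Letting $t\lambda^2\to\infty$, we see that neither coefficient in \eqref{eq:main} can be lowered.

Every superadditivity inequality for $I$ now yields a surface area bound. For example, suppose that subspaces $E_j$ and weights $c_j>0$ satisfy John's condition $\sum_jc_jP_{E_j}=\mathrm{Id}$, where $P_E$ is the orthogonal projection on $E$. Then $I(Y)\ge\sum_jc_jI(P_{E_j}Y)$ for every $Y$ \cite{Car,CCE}. The law of $P_{E_j}X_t$ is determined by the slices parallel to $E_j^\perp$, so we get a dual Loomis-Whitney inequality for slices of any codimension.

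\begin{corollary}\label{cor:john}
Let $X$ be uniform on a convex body $K$. Under John's condition, for all $t>0$,
\[
\lambda(K)^2\ge\sum_jc_jI(P_{E_j}X_t)-\frac1t .
\]
\end{corollary}

Without convexity we obtain the following two-sided estimate.

\begin{corollary}
Let $T(f_1,\dots,f_n)$ be the infimum of $\TV(F)$ over densities $F$ with coordinate marginals $f_1,\dots,f_n$. Let $\mathcal E(f_1,\dots,f_n)$ be the infimum of $\E\big(\sum_iI(G_i)\big)^{1/2}$ over jointly distributed random densities $G_i$ with $\E G_i=f_i$. Then for all $t>0$,
\[
\mathcal E(f_1*\gamma_t,\dots,f_n*\gamma_t)-\frac2{\sqrt t}\le T(f_1,\dots,f_n)\le\mathcal E(f_1,\dots,f_n).
\]
\end{corollary}
\begin{proof}
For the left inequality, let the $G_i$ be the marginals of $p_W$, and use \eqref{eq:mainW} and Carlen's inequality. For the right inequality, take $F=\E[G_1\otimes\dots\otimes G_n]$, and use the convexity of $\TV$ and $\TV\le\sqrt I$.
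\end{proof}

\section{Surface area bounds for convex bodies}\label{sec:convex}

\subsection{Comparison with the product of the marginals}

Carlen's inequality says that replacing a density by the product of its marginals does not increase $I$. We prove the corresponding statement for $\TV$, up to a constant, for log-concave densities. The Gaussian noise in Theorem \ref{thm:main} is removed by a one-dimensional lemma. For $a>0$, define
\[
Q_a(f)=\int_\R\min\Big\{\frac{f'^2}{f},\,a|f'|\Big\}\,dx .
\]

\begin{lemma}[Proof in Appendix \ref{app:one}]\label{lem:one}
Let $f$ be a smooth, positive, log-concave density on $\R$ with $\|f\|_\infty\le a/2$. Then $Q_a(f)\le320\,I(f*\gamma_{1/a^2})$.
\end{lemma}

\begin{theorem}\label{thm:product}
Let $F$ be a log-concave density on $\R^n$ with coordinate marginals $f_1,\dots,f_n$. Then
\[
\TV(f_1\otimes\dots\otimes f_n)\le700\,\TV(F).
\]
In particular, a convex body $K$ with slice profiles $f_i$ satisfies
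\[
V_{n-1}(\partial K)\ge\frac{V_n(K)}{700}\,\TV(f_1\otimes\dots\otimes f_n).
\]
\end{theorem}
\begin{proof}
Let $\lambda=\TV(F)$. For $\epsilon>0$, the density $F*\gamma_\epsilon$ is log-concave and has total variation at most $\lambda$. Its marginals $f_i^\epsilon$ are smooth, positive and log-concave, and $2\|f_i^\epsilon\|_\infty=\TV(f_i^\epsilon)\le\lambda$. Lemma \ref{lem:one}, Carlen's inequality and \eqref{eq:main} with $t=\lambda^{-2}$ give
\begin{equation}\label{eq:Q}
\sum_{i=1}^nQ_\lambda(f_i^\epsilon)\le640\,\lambda^2 .
\end{equation}
Let $\xi_i\sim f_i^\epsilon$ be independent and put $\rho_i=(\log f_i^\epsilon)'(\xi_i)$. Separating the coordinates with $|\rho_i|\le\lambda$ from the others,
\[
\TV\Big(\bigotimes_if_i^\epsilon\Big)=\E\Big(\sum_i\rho_i^2\Big)^{1/2}
\le\Big(\sum_i\E\rho_i^21_{|\rho_i|\le\lambda}\Big)^{1/2}+\sum_i\E|\rho_i|1_{|\rho_i|>\lambda}
\le(\sqrt{640}+640)\lambda .
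\]
Let $\epsilon\to0$ and use lower semicontinuity.
\end{proof}

The product is itself a log-concave density with marginals $f_i$. So no lower bound that depends only on the marginals, and holds for all log-concave densities, can improve on Theorem \ref{thm:product} by more than an absolute factor. By Minkowski's inequality, $\TV(\bigotimes_if_i)^2\ge\sum_i\TV(f_i)^2=4\sum_i\|f_i\|_\infty^2$, which recovers \eqref{eq:bm} up to the constant. For the unit cube, $\TV(\bigotimes_if_i)=2n$, while \eqref{eq:bm} and \eqref{eq:hj} give $2\sqrt n$. Without log-concavity the theorem fails by a factor of order $\sqrt n$; see Appendix \ref{app:ex}.

\subsection{Bounds using finitely many slices}

For finitely many slices, the bound of \cite{HJ} states that the differences between consecutive slices sum to at most $\sqrt n\,V_{n-1}(\partial K)$. For convex bodies, $\sqrt n$ can be replaced by a constant once the gradual changes are discounted.

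\begin{corollary}
Let $K$ be a convex body. For each $i$, let $\alpha^i_j$ be the size of the slice of $K$ by the hyperplane $\{x_i=t^i_j\}$, where $t^i_1<\dots<t^i_{M_i}$ and none of these hyperplanes supports $K$. Put $\delta^i_j=|\alpha^i_{j+1}-\alpha^i_j|$. Then
\[
V_{n-1}(\partial K)\ge\frac1{2560}\sum_{i,j:\ \delta^i_j>0}\delta^i_j\,
\min\Big\{1,\ \frac{\delta^i_j}{\lambda(K)\,(t^i_{j+1}-t^i_j)\max(\alpha^i_j,\alpha^i_{j+1})}\Big\}.
\]
\end{corollary}
\begin{proof}
Suppose that $f=f_i^\epsilon$ takes the values $\alpha<\beta$ at the two ends of an interval of length $\ell$. On some subinterval we have $f\le\beta$ and $\int|f'|\ge\beta-\alpha$. If half of this integral comes from $\{|f'|>\lambda f\}$, the interval contributes at least $\lambda(\beta-\alpha)/2$ to $Q_\lambda(f)$. Otherwise it contributes at least $(\beta-\alpha)^2/(4\beta\ell)$, by Cauchy-Schwarz. Sum these contributions in \eqref{eq:Q} and let $\epsilon\to0$, noting that $f_i$ is continuous at each $t^i_j$. Multiplying by $4V_n(K)/\lambda$ gives the claim.
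\end{proof}

\section{Surface area bounds for general sets}\label{sec:general}

\subsection{A single-letter formula}

Let $\cP$ be the set of probability measures on $\R$ with finite second moment $m_2$, equipped with weak convergence. For a measure without a density we set $h=-\infty$ and $I=\infty$.

\begin{definition}
A sequence of sets $K_n\subseteq\R^n$ has \emph{profile} $(f,\eta)\in\cP\times\R$ if $\frac1n\log V_n(K_n)\to\eta$, and the average $\bar f_n$ of the $n$ slice profiles of $K_n$ satisfies $\bar f_n\to f$ weakly and $\sup_nm_2(\bar f_n)<\infty$.
\end{definition}

\begin{definition}
A \emph{decomposition} of $g\in\cP$ is a random element $G$ of $\cP$ with $\E G=g$. For $\eta\le h(g)$, define
\[
J(g,\eta)=\inf\{\E I(G):\ \E G=g,\ \E h(G)\le\eta\},
\]
and put $J(g,\eta)=\infty$ for $\eta>h(g)$. Define
\[
\Psi(f,\eta)=\inf\big\{\E\sqrt{J(G,\eta)}:\ \E G=f\big\}.
\]
\end{definition}

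A decomposition is the conditional law of a real random variable $\xi$ given an auxiliary variable $U$. Thus $J$ is the least conditional Fisher information of $\xi$ subject to $h(\xi\mid U)\le\eta\le h(\xi)$. Geometrically, the decomposition in $\Psi$ splits a set into a few parts of comparable volume. The decomposition in $J$ splits each part into exponentially many small cells.

\begin{theorem}\label{thm:letter}
Let $f\in\cP$ and $\eta\in\R$.
\begin{enumerate}
\item[(a)] Every sequence of measurable sets with profile $(f,\eta)$ satisfies
\[
\liminf_{n\to\infty}\frac{V_{n-1}(\partial K_n)}{\sqrt n\,V_n(K_n)}\ge\Psi(f,\eta).
\]
The same holds along any subsequence of dimensions.
\item[(b)] If $\Psi(f,\eta)<\infty$, there is a sequence with profile $(f,\eta)$ for which this ratio converges to $\Psi(f,\eta)$. It can be chosen so that the $n$ slice profiles of $K_n$ are all equal and converge to $f$ in $L_1$.
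\end{enumerate}
\end{theorem}

We use the following standard facts. The functional $I$ is weakly lower semicontinuous and satisfies $I(\E G)\le\E I(G)$ \cite{BCG}. The entropic isoperimetric inequality and the maximum entropy bound \cite{DCT} give
\begin{equation}\label{eq:stam}
\tfrac12\log\frac{2\pi e}{I(g)}\le h(g)\le\tfrac12\log(2\pi e\,m_2(g)),
\end{equation}
and similarly in $\R^n$. In particular $J(g,\eta)\ge I(g)$ and $J(g,h(g))=I(g)$. The proof also needs a compactness lemma and a construction. For $x\in\R^n$, write $L_x=\frac1n\sum_i\delta_{x_i}$.

\begin{lemma}[Proof in Appendix \ref{app:compact}]\label{lem:compact}
The function $J$ is Borel, and the infima defining $J$ and $\Psi$ are attained when finite. Suppose that $(G_k,\eta_k)$ are random elements of $\cP\times\R$, that $\E G_k\to f$ weakly with bounded second moments, and that $\eta_k\to\eta$ in probability. Then $\liminf_k\E\sqrt{J(G_k,\eta_k)}\ge\Psi(f,\eta)$.
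\end{lemma}

\begin{lemma}[Proof in Appendix \ref{app:code}]\label{lem:code}
Let $J(g,\eta)<\infty$ and $\delta>0$. There are sets $K_n\subseteq\R^n$, invariant under cyclic shifts of the coordinates, such that
\[
V_n(K_n)=e^{n\eta+o(n)},\qquad\lambda(K_n)\le(1+\delta)\sqrt{nJ(g,\eta)} .
\]
Moreover, if $X$ is uniform on $K_n$, then $L_X\to g$ weakly in probability and $\frac1n\E|X|^2\to m_2(g)$. If $g$ is log-concave and $\eta=h(g)$, the sets can be taken convex.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:letter}]
(a) We first record a consequence of the chain rule. Let $Y$ have a density $p$ on $\R^n$ with finite second moment and finite Fisher information, and let $\bar p$ be the average of its marginals. We claim that
\begin{equation}\label{eq:chain}
\tfrac1nI(p)\ge J\big(\bar p,\tfrac1nh(p)\big).
\end{equation}
Subadditivity and concavity of entropy give $\frac1nh(p)\le h(\bar p)$. Choose $i$ uniformly from $\{1,\dots,n\}$, and let $G$ be the conditional law of $Y_i$ given $Y_1,\dots,Y_{i-1}$. Then $\E G=\bar p$ and $\E h(G)=\frac1nh(p)$. If $p^{(i)}$ is the density of $(Y_1,\dots,Y_i)$, Cauchy-Schwarz gives
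\[
\E I(G)=\frac1n\sum_i\int\frac{(\partial_ip^{(i)})^2}{p^{(i)}}\le\frac1n\sum_i\int\frac{(\partial_ip)^2}{p}=\frac1nI(p).
\]
This proves \eqref{eq:chain}.

Pass to a subsequence realizing the limit inferior. We may assume that $\lambda(K_n)=O(\sqrt n)$. Apply Theorem \ref{thm:main}(b) to $F=1_{K_n}/V$, where $V=V_n(K_n)$, with $t=n^{-1/2}$. Together with \eqref{eq:chain}, it gives
\[
\frac{\lambda(K_n)}{\sqrt n}+2n^{-1/4}\ge\E\sqrt{J\big(\bar p_W,\tfrac1nh(p_W)\big)} .
\]
Here $\E\bar p_W=\bar f_n*\gamma_t\to f$ with bounded second moments. By Lemma \ref{lem:compact}, it remains to show that $\frac1nh(p_W)\to\eta$ in probability.

We use the variables $Y,S,N,W$ from the proof of Theorem \ref{thm:main}. Write $p=F*\gamma_t$. Each nonempty level set of $F$ is $K_n$, so $\Phi(S)\le Vp(Y)\le1$. Since $\Phi(s)\ge\varphi(|s|+1)$, we get
\[
|\log(Vp(Y))|\le2+S^2\le2+2W^2+2N^2 .
\]
Let $j=\log(p_W(Y)/p(Y))$. Its mean is the mutual information of $Y$ and $W$. By data processing this is at most $h(W)-h(N)\le\log(2e\,\E|W|)$. By \eqref{eq:mean}, $\E|W|=O(n^{1/4})$. Markov's inequality gives $\mathbb P(j<-x)\le e^{-x}$, so $\E|j|=O(\log n)$. As $h(p_W)=-\E[\log p_W(Y)\mid W]$, we conclude that
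\[
|h(p_W)-\log V|\le\E\big[\,|j|+2+2N^2\mid W\big]+2W^2 .
\]
The first term has mean $O(\log n)$, and $W^2/n\to0$ in probability. This proves (a).

(b) Let $G$ be an optimal decomposition for $\Psi(f,\eta)$. Apply the strong law of large numbers to independent copies of $G$, and merge repeated values. This produces finite mixtures $\sum_l\pi_lg_l$ of distinct densities that converge weakly to $f$, and along which
\[
\sum_l\pi_lm_2(g_l)\to m_2(f),\qquad\sum_l\pi_l\sqrt{J(g_l,\eta)}\to\Psi(f,\eta).
\]
Fix one such mixture and $\delta>0$, and take the sets $K_n^l$ given by Lemma \ref{lem:code} for $g_l$. After dilations by factors $1+o(1)$, we may assume that $V_n(K_n^l)=\pi_le^{n\eta}$. For all but a vanishing fraction of the points $x\in K_n^l$, the measure $L_x$ is close to $g_l$. The pairwise intersections of these sets therefore have volume $o(e^{n\eta})$.

Let $K_n=\bigcup_lK_n^l$. Then $V_n(K_n)=(1-o(1))e^{n\eta}$, $\bar f_n\to\sum_l\pi_lg_l$, and $\limsup m_2(\bar f_n)\le\sum_l\pi_lm_2(g_l)$. Perimeter is subadditive under unions, so
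\[
\limsup_{n\to\infty}\frac{\lambda(K_n)}{\sqrt n}\le(1+\delta)\sum_l\pi_l\sqrt{J(g_l,\eta)} .
\]
A diagonal argument over the mixtures and $\delta\to0$ gives a sequence with profile $(f,\eta)$ whose limit superior is at most $\Psi(f,\eta)$. By (a), the limit equals $\Psi(f,\eta)$.

These sets are invariant under cyclic shifts, so all their slice profiles equal $\bar f_n$. By \eqref{eq:hj}, $\TV(\bar f_n)$ is bounded. Helly's selection theorem and tightness now upgrade weak convergence to convergence in $L_1$.
\end{proof}

\subsection{Special cases and equality conditions}

\begin{remark}\label{rem:psi}
The formula has the following properties.
\begin{enumerate}
\item[(i)] We have $\Psi(f,\eta)\ge\TV(f)$, because $\sqrt J\ge\sqrt I\ge\TV$ and $\TV$ is convex. This is the limiting form of \eqref{eq:hj}.
\item[(ii)] We have $\Psi(f,\eta)\ge\sqrt{2\pi e}\,e^{-\eta}$, by \eqref{eq:stam} and Jensen's inequality. This is the limiting form of the isoperimetric inequality. Equality holds if $f$ is a mixture of translates of the Gaussian with entropy $\eta$, as one sees by using those translates in $J(f,\eta)$.
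\item[(iii)] If $h(f)$ is finite, then $\Psi(f,h(f))=\sqrt{I(f)}$. Indeed, by strict concavity of entropy, a decomposition with $h(G)\ge h(f)$ almost surely must have $G=f$.
\end{enumerate}
\end{remark}

For convex bodies with unconstrained volume, the answer is the classical Fisher information.

\begin{corollary}\label{cor:convex}
If $K_n$ are convex bodies and $\bar f_n\to f$ weakly, then $\liminf\lambda(K_n)/\sqrt n\ge\sqrt{I(f)}$. For every log-concave $f$ with $I(f)<\infty$, some such sequence of convex bodies attains this limit.
\end{corollary}
\begin{proof}
Corollary \ref{cor:john} and the convexity of $I$ give $\lambda(K_n)^2/n\ge I(\bar f_n*\gamma_t)-1/(nt)$. Take $t=n^{-1/2}$ and use lower semicontinuity. The second claim follows from Lemma \ref{lem:code} with $\eta=h(f)$, letting $\delta\to0$ along a diagonal sequence.
\end{proof}

We can now answer the question of Hao and Jog in the high dimensional limit.

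\begin{corollary}
Let $f\in\cP$ be a density with $\TV(f)<\infty$. There is a sequence with profile $(f,\eta)$ and $\lambda(K_n)/\sqrt n\to\TV(f)$ if and only if $\eta=h(f)$ and $f$ is absolutely continuous with $|f'|=af$ almost everywhere, for some constant $a>0$. Among unimodal densities, only the Laplace densities have this form.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:letter} and Remark \ref{rem:psi}(i), such a sequence exists exactly when $\Psi(f,\eta)=\TV(f)$. Under the stated conditions both sides equal $a$, by Remark \ref{rem:psi}(iii).

Conversely, suppose that $\Psi(f,\eta)=\TV(f)$, and let $G$ be optimal. Equality holds throughout
\[
\TV(f)\le\E\TV(G)\le\E\sqrt{I(G)}\le\E\sqrt{J(G,\eta)} .
\]
So almost every value $g$ of $G$ has $J(g,\eta)=I(g)=\TV(g)^2$. The equality case of Cauchy-Schwarz gives $|g'|=a_gg$ for a constant $a_g>0$, and hence $g>0$. If $H$ is an optimal decomposition for $J(g,\eta)$, then
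\[
\E\int\Big(\frac{H'}H-\frac{g'}g\Big)^2H=\E I(H)-I(g)=0 .
\]
Thus $H=g$, and the entropy constraints in $J$ force $h(g)=\eta$.

The equality $\TV(f)=\E\TV(G)$ shows that almost every $g$ has $\operatorname{sign}g'=\operatorname{sign}f'$ almost everywhere. Let $\theta$ be a primitive of $\operatorname{sign}f'$, and let $g_a$ be the density proportional to $e^{a\theta}$. We have shown that $G$ takes its values in this family. For two members with $a<b$, writing $D$ for relative entropy,
\[
h(g_a)-h(g_b)=D(g_b\|g_a)+a\int\theta\,(g_b-g_a)>0,
\]
since the mean of $\theta$ increases with the parameter. Only one member can have entropy $\eta$, so $G=f$ almost surely.
\end{proof}

\section{Conclusion}\label{sec:end}

We have turned the analogy between surface area and Fisher information into an inequality with no dependence on the dimension. For log-concave densities, it determines the least total variation compatible with given marginals up to an absolute constant. For general sets, it determines the least ratio of surface area to volume in the high dimensional limit.

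Several questions remain. We made no attempt to optimize the constant in Theorem \ref{thm:product}, and in low dimensions it is too large to improve on \eqref{eq:bm} numerically. Theorem \ref{thm:letter} matches the prescribed slices only in the limit, and we do not know for which $f$ the same value can be reached with exactly prescribed slices. Finally, Corollary \ref{cor:convex} leaves open the sharp bound for convex bodies whose volume exponent is a given $\eta<h(f)$.

\appendix

\section{Proof of Lemma \ref{lem:one}}\label{app:one}

Write $Q=Q_a(f)$ and $\tilde f=f*\gamma_{1/a^2}$. The function $\rho=-f'/f$ is nondecreasing. Let $b=\max\{-a,\min\{\rho,a\}\}$. Then $b'\ge0$, and
\[
\int b'f=\int b\rho f=Q,\qquad\int b^2f\le Q .
\]
Integration by parts and Cauchy-Schwarz give
\begin{equation}\label{eq:cr}
\Big(\int b'\tilde f\Big)^2\le I(\tilde f)\int b^2\tilde f .
\end{equation}

We first bound the left hand side. Let $M=\|f\|_\infty$. The length $\ell(y)$ of $\{f\ge Me^{-y}\}$ is concave in $y\ge0$, so Jensen's inequality gives $1=M\int_0^\infty\ell(y)e^{-y}dy\le M\ell(1)$. Hence, for each $x$, the interval $\{f\ge f(x)/e\}$ contains $x$ and has length at least $2/a$. It extends at least $1/a$ to one side of $x$, so
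\[
\tilde f(x)\ge e^{-1}\big(\Phi(1)-\tfrac12\big)f(x)\ge\tfrac18f(x).
\]
Thus $\int b'\tilde f\ge Q/8$.

For the right hand side, note that $b'(x)=0$ if $|\rho(x)|>a$. If $|\rho(x)|\le a$, log-concavity gives $f(y)\le f(x)e^{a|x-y|}$ for all $y$. So for $\xi\sim f$ and $s\in\R$,
\[
\E b(\xi+s)^2-\E b(\xi)^2=\int2b(x)b'(x)\int_{x-s}^xf(y)\,dy\,dx\le2(e^{a|s|}-1)Q .
\]
Averaging over $s=Z/a$ gives $\int b^2\tilde f\le(2\E e^{|Z|}-1)Q\le5Q$, because $\E e^{|Z|}=2\sqrt e\,\Phi(1)<3$. Substituting both bounds in \eqref{eq:cr} proves the lemma.

\section{Proof of Lemma \ref{lem:compact}}\label{app:compact}

Each set $\{m_2\le R\}$ is weakly compact. Entropy is upper semicontinuous on it, because
\[
h(g)=\log2+\int|x|\,dg-D\big(g\,\big\|\,\tfrac12e^{-|x|}\big).
\]
Entropy is continuous on $\{m_2\le R,\ I\le R\}$. Indeed, the functions $\sqrt g$ are bounded in $W^{1,2}$ there, so weak convergence implies bounded, locally uniform convergence of the densities. The tails are controlled uniformly by the elementary bound
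\begin{equation}\label{eq:tail}
g|\log g|\le g\log^+\|g\|_\infty+|x|g+e^{-|x|}.
\end{equation}

Suppose that $g_k\to g$ with bounded second moments, $\eta_k\to\eta$, and $J(g_k,\eta_k)\to A<\infty$. Upper semicontinuity gives $\eta\le h(g)$. Choose decompositions $H_k$ of $g_k$ with $\E h(H_k)\le\eta_k$ and $\E I(H_k)\to A$. By Markov's inequality, the triples $(H_k,m_2(H_k),I(H_k))$ are tight. By the theorems of Prokhorov and Skorokhod, we may pass to a subsequence and assume that they converge almost surely.

Let $H=\lim H_k$. Then $\E H=g$, and Fatou's lemma gives $\E I(H)\le A$. The continuity just proved gives $h(H_k)\to h(H)$ almost surely. By \eqref{eq:stam} these entropies are uniformly integrable, so $\E h(H)\le\eta$. Hence $J(g,\eta)\le\E I(H)\le A$. This shows that $J$ is lower semicontinuous on each $\{m_2\le R\}\times\R$, and so it is Borel. Taking a constant sequence shows that its infimum is attained.

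Now let $(G_k,\eta_k)$ be as in the statement, and pass to a subsequence realizing the limit inferior. In the same way, we may assume that $(G_k,m_2(G_k),\eta_k)$ converges almost surely. The limit $G$ of $G_k$ is a decomposition of $f$. Lower semicontinuity and Fatou's lemma give
\[
\Psi(f,\eta)\le\E\sqrt{J(G,\eta)}\le\liminf_k\E\sqrt{J(G_k,\eta_k)} .
\]
Applied to a minimizing sequence, this also shows that the infimum defining $\Psi$ is attained.

\section{Proof of Lemma \ref{lem:code}}\label{app:code}

Write $J=J(g,\eta)$. Take a decomposition $G$ of $g$ with $\E I(G)=J$ and $\eta_0:=\E h(G)\le\eta$. If $\eta=h(g)$, take $G=g$. Let $\xi$ have conditional law $G$ given $G$, so that $\xi\sim g$. By \eqref{eq:tail} and $\|G\|_\infty\le\sqrt{I(G)}$, the variable $\log G(\xi)$ is integrable. The same holds for $\log g(\xi)$, since $I(g)\le J$.

Let $M=\lceil e^{n(\eta-\eta_0)}\rceil$, and let $\mathcal C=(G_{l,i})_{l\le M,\,i\le n}$ consist of independent copies of $G$. Define
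\[
F(x)=\frac1M\sum_{l=1}^M\prod_{i=1}^nG_{l,i}(x_i).
\]
By the convexity of $\TV$ and $\TV\le\sqrt I$, we have $\E\TV(F)\le\sqrt{nJ}$.

Draw $X$ from $F$ by first choosing $l$ uniformly. All probabilities below include the randomness of $\mathcal C$. The pairs $(G_{l,i},X_i)$ are independent copies of $(G,\xi)$. By the law of large numbers, the term with index $l$ contributes $e^{-n\eta+o(n)}$ to $F(X)$, in probability. Given $X$, the other terms have total mean at most $\prod_ig(X_i)$, which is $e^{-nh(g)+o(n)}$ in probability. Since $h(g)\ge\eta$, Markov's inequality gives $\frac1n\log F(X)\to-\eta$ in probability.

Let $\bar F$ be the average of the $n$ cyclic shifts of $F$, and let $\bar X$ be a uniformly random cyclic shift of $X$. Given $\mathcal C$, the vector $\bar X$ has density $\bar F$, and $\TV(\bar F)\le\TV(F)$. We have $\bar F(\bar X)=\bar F(X)\ge F(X)/n$ and $\E[\bar F(X)/F(X)]\le1$. Hence $\frac1n\log\bar F(\bar X)\to-\eta$ in probability as well.

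Now draw $\tau$ uniformly from $(0,\bar F(\bar X))$, and put $K=\{\bar F>\tau\}$. This set is invariant under cyclic shifts. Given $\mathcal C$, the pair $(\bar X,\tau)$ is uniform under the graph of $\bar F$. So $\tau$ has density $s\mapsto V_n(\{\bar F>s\})$, and $\bar X$ is uniform on $K$ given $(\mathcal C,\tau)$. We check three properties of $K$.
\begin{enumerate}
\item The coarea formula gives $\E\lambda(K)=\E\TV(\bar F)\le\sqrt{nJ}$. So $\lambda(K)\le(1+\delta)\sqrt{nJ}$ with probability at least $\delta/(1+\delta)$.
\item We have $\frac1n\log\tau\to-\eta$ in probability, and $\tau V_n(K)\le1$. Given $\mathcal C$, the density of $\log\tau$ at its observed value is $\tau V_n(K)$. So for $\epsilon>0$,
\[
\mathbb P\big(\tau V_n(K)\le e^{-n\epsilon},\ |\log\tau+n\eta|\le n\big)\le2ne^{-n\epsilon}.
\]
Hence $\frac1n\log V_n(K)\to\eta$ in probability.
\item Let $d$ be a bounded metric for weak convergence, and put $\Delta=d(L_{\bar X},g)+\big|\frac1n|\bar X|^2-m_2(g)\big|$. The law of large numbers gives $\E\Delta\to0$. So the average of $\Delta$ over $K$, which is $\E[\Delta\mid\mathcal C,\tau]$, tends to $0$ in probability.
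\end{enumerate}
The probability in the first item is bounded away from $0$. We can therefore choose realizations $K_n$ that satisfy the first bound and along which the other two limits hold. If $g$ is log-concave and $\eta=h(g)$, then $\bar F=g^{\otimes n}$, whose level sets are convex.

\section{Examples}\label{app:ex}

\paragraph{Balls and inequality \eqref{eq:main}.}
Fix $\lambda,t>0$. Let $X$ be uniform on the centered ball $K$ of radius $R=n/\lambda$, so that $\lambda(K)=\lambda$. Define
\[
q(x)=\frac{|x|^2-\E|X_t|^2}{2R},\qquad z(x)=(\lambda+\beta q(x))\frac xR .
\]
As $n\to\infty$, $R-|X|$ converges with all its moments to an exponential variable of mean $1/\lambda$. Expanding $|X_t|^2=|X|^2+2\sqrt t\,X\cdot Z+t|Z|^2$ shows that $q(X_t)$ has bounded moments of every order, and that its variance tends to $\sigma^2=\lambda^{-2}+t$. Also $|X_t|^2/R^2\to1$ in every $L_p$ with $p<\infty$. Integration by parts gives
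\[
I(X_t)\ge2\,\E\operatorname{div}z(X_t)-\E|z(X_t)|^2\longrightarrow2(\lambda^2+\beta)-(\lambda^2+\beta^2\sigma^2).
\]
The choice $\beta=\sigma^{-2}$ yields $\liminf I(X_t)\ge\lambda^2+1/(t+\lambda^{-2})$.

\paragraph{Log-concavity is needed in Theorem \ref{thm:product}.}
The density $F=(1-\epsilon)\gamma_1+\epsilon\gamma_{\epsilon^2}$ on $\R^n$ has $\TV(F)\le2\sqrt n$. Let $f$ be its common marginal. Consider the $n$ disjoint regions on which exactly one coordinate $x_i$ lies in $[-\sqrt\epsilon,\sqrt\epsilon]$. As $\epsilon\to0$, the integral of $|\partial_if^{\otimes n}|$ over the $i$-th region tends to $\sqrt{2/\pi}$. Hence $\liminf_{\epsilon\to0}\TV(f^{\otimes n})\ge n\sqrt{2/\pi}$.

\paragraph{Convexity is needed in Corollary \ref{cor:convex}.}
Let $g_1,g_2\in\cP$ have disjoint supports, the same entropy $\eta$, and different finite Fisher informations. For $f=(g_1+g_2)/2$,
\[
\Psi(f,\eta)\le\tfrac12\big(\sqrt{I(g_1)}+\sqrt{I(g_2)}\big)<\sqrt{I(f)}\le\sqrt{J(f,\eta)} .
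\]
In particular, the outer decomposition in $\Psi$ cannot be omitted.

\paragraph{Subsets of the cube.}
The Cheeger constant $\inf\{\lambda(K):K\subseteq[0,1]^n\}$ equals $(2\pi+o(1))\sqrt n$. The upper bound is Cheeger's inequality, as used in \cite{AK}: apply the coarea formula to $g^{\otimes n}$, where $g(x)=2\sin^2(\pi x)$ on $[0,1]$ has $I(g)=4\pi^2$. For the lower bound, take $K_n\subseteq[0,1]^n$ with $\lambda(K_n)=O(\sqrt n)$. By the isoperimetric inequality, $\frac1n\log V_n(K_n)$ is bounded. So every subsequence has a further subsequence with a profile $(f,\eta)$, where $f$ is supported in $[0,1]$. Every density supported there has $I\ge4\pi^2$ by Wirtinger's inequality. Hence $\Psi(f,\eta)\ge2\pi$, and Theorem \ref{thm:letter}(a) gives the lower bound.

\end{document}
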